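# An Asymptotically Optimal Bifactor Approximation Algorithm for the Capacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a rounding algorithm for the metric capacitated facility location problem (CFLP) with hard, non-uniform capacities and splittable demands. For any sufficiently small $\epsilon>0$, it finds in polynomial time a solution of cost at most $(\ln(2/\epsilon)+o(1))\,C_f+(1+\epsilon)\,C_s$. Here $C_f$ and $C_s$ are the facility cost and the service cost of an arbitrary feasible solution, and the $o(1)$ term tends to zero with $\epsilon$. By a theorem of Jain, Mahdian and Saberi (2002), no coefficient below $\ln(2/\epsilon)$ is possible, even without capacities, unless $NP\subseteq DTIME(n^{O(\log\log n)})$. The local search algorithms of Zhang, Chen and Ye (2004) and of Bansal, Garg and Gupta (2012), followed by greedy augmentation, miss this bound by the additive terms $6+\ln 2$ and $5+\ln 2$. Our result is asymptotic. It concerns instances dominated by service cost and does not lower the worst-case approximation ratio.

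**Key words:** capacitated facility location, bifactor approximation, linear programming rounding.

## 1 Introduction

An instance of the capacitated facility location problem (CFLP) consists of a set $\mathcal D$ of clients, a set $\mathcal F$ of facilities, and a metric $c$ on $\mathcal D\cup\mathcal F$. Client $j$ has demand $d_j$, which may be split among several facilities. Facility $i$ can be opened at most once, at cost $f_i$, and can then serve up to $u_i$ units of demand. Each unit of client $j$ served by $i$ costs $c_{ij}$. For a set $S$ of open facilities with enough total capacity, let $C_f(S)$ be its facility cost and $C_s(S)$ its minimum service cost. The goal is to minimize $C(S)=C_f(S)+C_s(S)$. When capacities are unlimited, this is the uncapacitated facility location problem (UFLP).

Algorithms for these problems usually lose different factors on the two costs. A polynomial time algorithm is an *$(a,b)$-approximation* if its output $S$ satisfies
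$$C(S)\le a\,C_f(S^*)+b\,C_s(S^*)$$
for every feasible solution $S^*$.

For the UFLP the achievable pairs are known. Jain, Mahdian and Saberi (2002), building on Guha and Khuller (1999), showed that $b\ge 1+2e^{-a}$ is necessary unless $NP\subseteq DTIME(n^{O(\log\log n)})$. Byrka and Aardal (2010) reached this curve for $a\ge1.678$, which settled the instances dominated by service cost. Recent work has reached it for all $a\ge1$ (OpenAI 2026, Byrka et al. 2026, Hajiaghayi, Mahdian and Mirrokni 2026).

Much less is known with capacities. Korupolu, Plaxton and Rajaraman (1998) obtained a constant ratio for uniform capacities, and Pál, Tardos and Wexler (2001) did so for general capacities. Zhang, Chen and Ye (2004) proved that a local optimum of their multi-exchange algorithm satisfies $C(S)\le6C_f(S^*)+5C_s(S^*)$, and derived the ratio $3+2\sqrt2+\epsilon$ by scaling. Bansal, Garg and Gupta (2012) lowered the ratio to $5+\epsilon$, which remains the best published value (see Dabas 2026). An, Singh and Svensson (2017) gave the first constant ratio based on linear programming.

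The standard way to reduce the service factor is cost scaling with greedy augmentation (Charikar and Guha 1999, Mahdian, Ye and Zhang 2006), whose analysis also applies with capacities. Up to arbitrarily small losses, it turns a pair $(a,b)$ into $(a+\ln s,\ 1+(b-1)/s)$ for any $s\ge1$. This leaves the quantity $(b-1)e^a$ unchanged. That quantity equals $2$ on the lower bound curve, whereas it is about $1614$ for the pair $(6,5)$ and about $594$ for $(5,5)$. Even a 2-approximation would give only $e^2>7$.

The contribution of this paper is an algorithm for the CFLP for which this quantity tends to $2$. For every rational $\gamma\ge120$, it returns a solution $S$ that respects all capacities and satisfies
$$C(S)\le\Big(\gamma+\frac8\gamma\Big)C_f(S^*)+\Big(1+\Big(2+\frac{900\ln\gamma}{\gamma}\Big)e^{-\gamma}\Big)C_s(S^*).$$
Thus the service factor $1+\epsilon$ can be achieved with facility factor $\ln(2/\epsilon)+o(1)$ as $\epsilon\to0$. In this limit, hard capacities make the trade-off no worse than it is for the UFLP. The theorem needs large $\gamma$, and we do not improve the worst-case ratio $5+\epsilon$.

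The constant $2$ depends on how the demand left over after greedy selection is served. With capacities, such demand is linked to the optimal facilities by alternating paths, whose length can be twice the service cost that the optimal solution pays on them. A fallback route that follows whole paths is therefore too expensive. We give a small budget to the already assigned demand along each path, so that a facility can be paid for by the final part of its paths. Up to lower order terms, the fallback distance is then charged to forward arcs only (Lemma 6). A second device is a slowly shrinking reserve of capacity, which leaves room for the fallback and barely slows the greedy progress (Lemma 9).

Several ingredients come from earlier work. The partial assignment in Step 1 is that of An et al. (2017), and Step 2 is a variant of their multi-commodity flow relaxation. Like them, we follow the round-or-cut scheme of Carr et al. (2000). Step 3 draws on the filtering of Lin and Vitter (1992), the primal-dual method of Jain and Vazirani (2001), and the radii of Mettu and Plaxton (2003). Step 4 derandomizes sampling in the manner of Chudak and Shmoys (2003), with time-dependent weights like those of Harshaw et al. (2019).

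Section 2 describes the rounding algorithm, and Section 3 proves its performance guarantee. Section 4 compares the guarantee with the lower bound. Section 5 lists some open questions.

## 2 Rounding algorithm

We assume that the instance is feasible, that all data are integers, and that demands and capacities are positive. For an assignment $x=(x_{ij})$, write $x(i,\cdot)=\sum_jx_{ij}$, $x(\cdot,j)=\sum_ix_{ij}$ and $c(x)=\sum_{i,j}c_{ij}x_{ij}$. Let $\mathcal K$ be the polytope defined by
$$x(\cdot,j)=d_j\quad\forall j\in\mathcal D,\qquad x(i,\cdot)\le u_iy_i\quad\forall i\in\mathcal F,\qquad x\ge0,\qquad 0\le y\le1 .$$
Every feasible solution, with a suitable optimal assignment, is an integral point of $\mathcal K$.

The rounding algorithm receives a rational point $(x,y)\in\mathcal K$. It returns either a feasible solution or a *cut*, that is, a linear inequality violated by $(x,y)$ and satisfied by all integral points of $\mathcal K$. Put $F=\sum_if_iy_i$ and $Z=c(x)$.

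Fix a rational $\gamma\ge120$ and rational numbers $\delta,\lambda$ with
$$\frac{2\ln\gamma}{\gamma}\le\delta\le\frac{3\ln\gamma}{\gamma},\qquad \gamma e^{-\gamma}\le\lambda\le2\gamma e^{-\gamma}.$$
These choices imply
$$\frac{9.5}{\gamma}\le\delta\le\frac18,\qquad \lambda(1+8\gamma^4)\le\frac1\gamma. \tag{1}$$
Let $A=\{i: y_i\ge1/\gamma\}$ and $B=\mathcal F\setminus A$. The algorithm opens $A$, a set $X\subseteq B$ chosen greedily in Step 4, and a set $Y\subseteq B\setminus X$ that restores feasibility in Step 5. Steps 1–3 compute prices that anticipate the cost of Step 5.

**Step 1: a partial assignment.** Compute a maximum flow $h$ from the clients to $A$, subject to $0\le h_{ij}\le4x_{ij}$, $h(\cdot,j)\le d_j$ and $h(i,\cdot)\le u_i$. Its residual graph has an arc $(j,i)$ if $h_{ij}<4x_{ij}$, and an arc $(i,j)$ if $h_{ij}>0$. Let $D'\subseteq\mathcal D$ and $A'\subseteq A$ be the nodes reachable from the clients with $h(\cdot,j)<d_j$.

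Obtain $g$ from $h$ by setting to zero the entries with $j\in D'$ and $i\in A\setminus A'$. The *residual demand* of client $j$ is $\bar d_j=d_j-g(\cdot,j)$. Clearly $c(g)\le4Z$.

**Lemma 1.** *(i) Under $g$, every facility in $A'$ is full and serves only clients in $D'$. (ii) If $j\notin D'$, then $\bar d_j=0$. If $j\in D'$, then $\bar d_j\ge4\sum_{i\in A\setminus A'}x_{ij}$.*

*Proof.* A facility in $A'$ is full under $h$ because $h$ is maximum, and all its clients are reachable. Its entries are the same in $g$ and $h$. A client outside $D'$ is fully served by $h$, and its entries are also unchanged. Finally, if $j\in D'$ and $i\in A\setminus A'$, then $(j,i)$ is not a residual arc. Hence $h_{ij}=4x_{ij}$, and this amount is removed. ∎

We divide the demand into *pieces*. Each piece $e$ has a location, a mass $m_e$ and a value $v_e$.

- Each pair $(i,j)$ with $g_{ij}>0$ is an *assigned piece*. It is located at $j$, its mass is $g_{ij}$, and its value is $c_{ij}$.
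- Each client $j$ with $\bar d_j>0$ is a *residual piece*. It is located at $j$ and its mass is $\bar d_j$. Its value $v_j$ is fixed in Step 3.

We write $c(i,e)$ for the distance from facility $i$ to the location of $e$.

**Step 2: an exchange system.** Consider the digraph with a *forward* arc $(j,i)$ for every client $j$ and facility $i$, and a *backward* arc $(i,j)$ whenever $g_{ij}>0$. Both arcs have length $c_{ij}$. No arc leaves a facility of $B$.

For a path or cycle $P$, let $c^+(P)$ and $c^-(P)$ be the lengths of its forward and backward arcs, and let $\ell(P)=c^+(P)+c^-(P)$. A path *contains* an assigned piece if it uses the corresponding backward arc. It contains the residual piece $j$ if it starts at $j$.

An *exchange system* is a finite family of simple paths and cycles, each with at least one arc and with a weight $w_P>0$, that satisfies the following conditions.

- **(E1)** The total weight is at most $x_{ij}$ on the forward arc $(j,i)$, and at most $g_{ij}$ on the backward arc $(i,j)$.
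- **(E2)** Each path starts in $\mathcal D\cup A$ and ends in $\mathcal F$. The paths starting at client $j$ have total weight $\bar d_j$. Those ending at $i\in A$ have total weight at most $u_i-g(i,\cdot)$.
- **(E3)** For each $i\in B$ and each piece $e$, the paths that contain $e$ and end at $i$ have total weight at most $y_im_e$.
- **(E4)** $c(g)+\sum_Pw_P\,(c^+(P)-c^-(P))\le Z$.

**Lemma 2.** *In polynomial time one can find either an exchange system or a cut.*

*Proof.* For each facility $i$, introduce a flow whose only sink is $i$ and whose sources lie in $\mathcal D\cup A$. Conditions (E1)–(E4) become linear constraints on the arc flows and supplies. In particular, (E3) bounds the flow of commodity $i$ on each backward arc and its supply at each client. With $A$ and $g$ fixed, the right-hand sides are affine in $(x,y)$. If this linear system is feasible, flow decomposition gives an exchange system.

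The system is feasible when $(x,y)$ is replaced by any integral point $(x^*,y^*)\in\mathcal K$. To see this, place $(x^*_{ij}-g_{ij})^+$ on forward arcs and $(g_{ij}-x^*_{ij})^+$ on backward arcs. Decompose this flow into cycles and source-to-sink paths. Give each path to the commodity of its last node, and give all cycles to one commodity with $y^*_i=1$. Then (E1), (E2) and (E4) are immediate. Condition (E3) holds because no path ends at a facility with $y^*_i=0$.

Hence, if the system is infeasible at $(x,y)$, a Farkas certificate gives a cut. ∎

From now on we assume that an exchange system has been found. Let $\mathcal P_i$ be the set of its paths ending at $i\in B$, and let $\mathcal P=\bigcup_{i\in B}\mathcal P_i$. Put $\bar c(P)=c^+(P)+\delta\ell(P)$. By (E1),
$$\sum_Pw_P\ell(P)\le5Z,\qquad \sum_Pw_P\bar c(P)\le(1+5\delta)Z,\qquad \sum_{P\in\mathcal P_i}w_P\le y_iu_i. \tag{2}$$

We give a *target* to each path $P$ that starts at a client. If $P\in\mathcal P_i$, its target is $i$. Otherwise, by Lemma 1 and (E2), $P$ starts in $D'$ and ends in $A\setminus A'$. By Lemma 1(i), its first arc into $A\setminus A'$ leaves a client $j'\in D'$, and we let $j'$ be the target. Lemma 1(ii) and (E1) show that $j'$ is a residual piece and that
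$$\sum_{P\text{ with target }j'}w_P\le\bar d_{j'}/4. \tag{3}$$

**Step 3: radii and values.** Let $P\in\mathcal P$ contain the piece $e$. Define $\tau(P,e)$ as $\delta\ell(P)$ plus the length of the part of $P$ from the location of $e$ to its end.

Let $R_e$ be the least $t$ such that the paths of $\mathcal P$ that contain $e$ and have $\tau(P,e)\le t$ weigh at least $\delta m_e$. Put $R_e=\infty$ if there is no such $t$. In either case,
$$\sum_{P\in\mathcal P:\ e\in P,\ \tau(P,e)<R_e}w_P\le\delta m_e. \tag{4}$$

If $R_e<\infty$, choose numbers $0\le s(P,e)\le w_P$ with sum $\delta m_e$, supported on the paths of $\mathcal P$ that contain $e$ and have $\tau(P,e)\le R_e$. Put $\sigma_{ie}=y_i^{-1}\sum_{P\in\mathcal P_i}s(P,e)$, with $\sigma_{ie}=0$ when $y_i=0$. Using (E3), we have
$$\sigma_{ie}\le m_e,\qquad \sum_{i\in B}y_i\sigma_{ie}=\delta m_e,\qquad \sigma_{ie}>0\ \Rightarrow\ c(i,e)\le R_e. \tag{5}$$

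For $i\in B$, let $N_i(t)=\{e: c(i,e)\le t,\ R_e\le t\}$. Run a clock $t$ upward from $0$ and process the following events one at a time. While $v_e$ is not yet fixed, $\min\{t,v_e\}$ means $t$.

- Facility $i\in B$ receives the *radius* $r_i=t$ as soon as
$$\lambda u_it\ge f_i\qquad\text{and}\qquad\lambda\sum_{e\in N_i(t)}m_e\min\{t,v_e\}\ge f_i. \tag{6}$$
If this never happens, then $r_i=\infty$.
- A path $P$ with target $i\in B$ becomes *ready* at time $\ell(P)+r_i$. A path with a client target $j'$ becomes ready at time $\ell(P)+v_{j'}$, and only after $v_{j'}$ has been fixed.
- Residual piece $j$ receives the value $v_j=t$ as soon as the ready paths starting at $j$ weigh at least $\bar d_j/2$.

**Lemma 3.** *Every residual piece receives a finite value.*

*Proof.* Suppose that the set $J$ of residual pieces that never receive a value is nonempty. For each $j\in J$, the paths from $j$ that never become ready weigh more than $\bar d_j/2$. The target of such a path is either in $J$ or a facility of infinite radius.

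By (3), the paths with targets in $J$ weigh at most $\sum_{j\in J}\bar d_j/4$. Hence some $j\in J$ sends weight more than $\bar d_j/4$ to facilities of infinite radius. Since $\delta\le1/4$, we get $R_j<\infty$. For large $t$, piece $j$ then contributes $\lambda\bar d_jt$ to the second condition in (6) for every $i\in B$. All radii are therefore finite, a contradiction. ∎

**Step 4: greedy selection.** For $X\subseteq B$ and $0\le\rho\le1/2$, let $V(X,\rho)$ be the minimum of service cost plus prices over all assignments of the whole demand, with the following capacities and unit prices.

| Facility | Capacity | Price per unit |
|---|---|---|
| $i\in A$ | $u_i$ | $0$ |
| $i\in X$ | $(1-\rho)u_i$ | $0$ |
| $i\in B\setminus X$ with $r_i<\infty$ | $u_i/2$ | $(2+1/\gamma)\,r_i$ |
| $i\in B\setminus X$ with $r_i=\infty$ | $0$ | $0$ |

Lemma 8, which uses only Steps 1–3, shows that $V(\emptyset,\rho)$ is finite. Hence so is $V(X,\rho)$. For $i\in B$, let $\Delta_i(X,\rho)\ge0$ be the decrease in this minimum when facility $i$ alone is given capacity $u_i$ and price $0$.

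The next lemma is a submodular inequality in the sense of Nemhauser and Wolsey (1981). Its proof is the usual analysis of the add operation (Korupolu et al. 1998, Pál et al. 2001).

**Lemma 4.** *Every integral point $(x^*,y^*)\in\mathcal K$ satisfies*
$$V(X,\rho)-\sum_{i\in B}y^*_i\,\Delta_i(X,\rho)\le c(x^*). \tag{7}$$

*Proof.* Let $\hat x$ attain $V(X,\rho)$, and let $p_i$ be the unit price of $i$. Decompose $x^*-\hat x$ into sign-consistent alternating cycles and paths. Each path moves load from a facility whose load falls to one whose load rises.

Let group $0$ contain the cycles and the paths ending in $A$. For $i\in B$ with $y^*_i=1$, let group $i$ contain the paths ending at $i$. There are no other paths. Let $q_i$ be the change in service cost caused by group $i$, minus the prices it saves at the first nodes of its paths.

Applying group $0$ alone to $\hat x$ is feasible for $V(X,\rho)$, so $q_0\ge0$. Applying group $i$ alone is feasible once $i$ has capacity $u_i$, so $\Delta_i\ge p_i\hat x(i,\cdot)-q_i$. Summing gives
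$$\sum_{i\in B}y^*_i\Delta_i\ \ge\ c(\hat x)-c(x^*)+\sum_{i\in B}p_i\Big(y^*_i\,\hat x(i,\cdot)+\big(\hat x(i,\cdot)-x^*(i,\cdot)\big)^+\Big).$$
The factor of $p_i$ is at least $\hat x(i,\cdot)$, because $x^*(i,\cdot)=0$ when $y^*_i=0$. This proves (7). ∎

For pieces with $R_e<\infty$, define
$$U_e(X)=\Big(m_e-\sum_{i\in X}\sigma_{ie}\Big)^+,\qquad H(X)=\lambda\sum_{e:\,R_e<\infty}v_e\,U_e(X).$$
Let $K=\lceil\gamma^2\rceil\,|\mathcal F|$, $\theta=\gamma/K$ and $\rho_k=\gamma^{-2}(1-1/K)^k$. Put
$$\mu_1=1-\theta(1-2\gamma^{-2}),\qquad \mu_2=1-\theta(\delta-1/\gamma),$$
$$\Phi_k(X)=C_f(X)+\mu_1^{K-k}\big(V(X,\rho_k)-Z\big)+\mu_2^{K-k}H(X).$$

Start with $X=\emptyset$, and for $k=0,\dots,K-1$ do the following. If $(x,y)$ violates (7) for the pair $(X,\rho_k)$, return this cut. Otherwise replace $X$ by a minimizer of $\Phi_{k+1}$ among $X$ and the sets $X\cup\{i\}$ with $i\in B$.

**Step 5: repair.** Let $X$ be the final set and let $\rho=\rho_K$. Note that $\rho\ge1/(4\gamma^2)$. Take an assignment $\hat x$ that attains $V(X,\rho)$. It may still put load on facilities of $B\setminus X$, which have not been opened.

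For each piece with $R_e<\infty$ and $v_e>0$, put $b_e=v_e$ if $e$ is residual, and $b_e=R_e/\delta$ if $e$ is assigned. In the second case,
$$s(P,e)>0\quad\Rightarrow\quad b_e\ge\tau(P,e)/\delta\ge\ell(P)\ge v_e>0. \tag{8}$$
Each facility $k\in X$ *reserves* $\frac{\rho}{2}\,\sigma_{ke}v_e/b_e$ units of capacity for each such piece $e$.

Write $N_i=N_i(r_i)$ and start with $Y=\emptyset$. Process the facilities $i\in B\setminus X$ with $\hat x(i,\cdot)>0$ in nondecreasing order of $r_i$, as follows.

1. Move as much as possible of the load of $i$ to unused capacity reserved for pieces $e\in N_i$ with $b_e\le\gamma^2r_i$.
2. Move as much as possible of the rest to unused capacity of facilities $k\in Y$ with $N_k\cap N_i\ne\emptyset$.
3. If some load remains, add $i$ to $Y$, with its full capacity $u_i$, and leave that load there.

The algorithm returns $S=A\cup X\cup Y$.

**Lemma 5.** *The final assignment uses only facilities in $S$ and respects their capacities. A unit that $\hat x$ assigns to $i\in B\setminus X$ is moved at most once, over a distance of at most $2r_i$.*

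*Proof.* Fix $P\in\mathcal P$ and sum $v_e/b_e$ over its pieces with $s(P,e)>0$ and $v_e>0$. By (8), the assigned pieces contribute at most $1$ in total. There is at most one residual piece, and it contributes $1$. By (2), a facility $k\in X$ with $y_k>0$ therefore reserves at most
$$\frac{\rho}{2y_k}\sum_{P\in\mathcal P_k}2w_P\le\rho u_k.$$
If $y_k=0$, it reserves nothing. Since $\hat x(k,\cdot)\le(1-\rho)u_k$, its capacity is respected. The capacities in $A\cup Y$ are respected by construction, and no load is left outside $S$.

A move of the first kind has length at most $c(i,e)+R_e\le2r_i$, by (5). A move of the second kind has length at most $r_i+r_k\le2r_i$. Load that has been moved is never moved again. ∎

**Theorem 1.** *The rounding algorithm returns a cut or a feasible solution. Its running time is polynomial in $\gamma$ and in the encoding lengths of the instance, of $(x,y)$ and of $\gamma$.*

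*Proof.* The first claim follows from Lemmas 2–5. The numbers $\delta$ and $\lambda$ can be chosen with polynomially many bits. Steps 1, 2, 4 and 5 consist of polynomially many linear programs and elementary operations.

Step 3 has polynomially many events. Between events, the sum in (6) is nondecreasing, right-continuous and piecewise linear in $t$, with polynomially many breakpoints. The next event can therefore be computed. Each event time is an affine function of earlier ones, with coefficients of polynomial size. The event times thus solve a triangular linear system and have polynomial size. ∎

## 3 Analysis of the algorithm

Suppose that the rounding algorithm has found an exchange system. Let
$$M=\sum_em_ev_e,\qquad v(P)=\sum_{e\in P}v_e .$$
We first show that $V(\emptyset,\rho)$ exceeds $Z$ by little more than $2Z$, apart from a multiple of $F$. Step 4 multiplies this excess by roughly $e^{-\gamma}$. We then show that the prices and the function $H$ pay for almost all of Step 5.

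The next lemma is the key estimate. Up to errors of small total weight, each path either has small value or ends at a facility whose radius is at most the forward length of the path.

**Lemma 6.** *There are numbers $z_P\ge0$, for $P\in\mathcal P$, such that*
$$\min\{r_i-\bar c(P),\ v(P)\}\le z_P\quad\text{for all }i\in B\text{ and }P\in\mathcal P_i,$$
*and $\sum_{P\in\mathcal P}w_Pz_P\le F/\lambda+\delta M$.*

*Proof.* Let $E_P$ be the total value of the pieces $e\in P$ with $\tau(P,e)<R_e$. By (4), $\sum_{P\in\mathcal P}w_PE_P\le\delta M$. We will take $z_P=E_P+G_P$, where the numbers $G_P\ge0$ satisfy
$$\sum_{P\in\mathcal P_i}w_PG_P\le y_if_i/\lambda\qquad\forall i\in B. \tag{9}$$

Fix $i\in B$. If $r_i=f_i/(\lambda u_i)$, take $G_P=r_i$ for all $P\in\mathcal P_i$. Then the first assertion is clear, and (9) follows from (2).

Otherwise, consider any $t$ with $f_i/(\lambda u_i)\le t<r_i$. The second condition in (6) fails at time $t$. For $P\in\mathcal P_i$, put
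$$G_P(t)=\sum_{e\in P:\ R_e\le\tau(P,e)\le t}\min\{t,v_e\}.$$
Every piece in this sum lies in $N_i(t)$, because $c(i,e)\le\tau(P,e)$. Hence (E3) gives
$$\sum_{P\in\mathcal P_i}w_PG_P(t)\le y_i\sum_{e\in N_i(t)}m_e\min\{t,v_e\}\le y_if_i/\lambda .$$

We claim that
$$\min\{t-\bar c(P),\ v(P)\}\le E_P+G_P(t). \tag{10}$$
This is clear if $G_P(t)\ge t$. If $G_P(t)<t$, then no term of $G_P(t)$ is truncated. So $E_P+G_P(t)$ is at least the total value of the pieces of $P$ with $\tau(P,e)\le t$. If these are all the pieces of $P$, then (10) follows.

If they are not, let $e$ be the last piece on $P$ with $\tau(P,e)>t$. The backward arcs after the location of $e$ are exactly the later pieces, and their lengths are their values. Therefore
$$t<\tau(P,e)\le\delta\ell(P)+c^+(P)+E_P+G_P(t),$$
which proves (10).

Each $G_P(t)$ is nondecreasing in $t$ and bounded by $v(P)$. Let $G_P$ be its limit as $t$ increases to $r_i$, which may be infinite. Taking limits gives (9) and the first assertion. ∎

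**Lemma 7.** $M\le64Z+8F/\lambda$.

*Proof.* Let $M_1=\sum_j\bar d_jv_j$, where the sum is over the residual pieces. Then $M=M_1+c(g)\le M_1+4Z$.

For a path $P$ that starts at a client, let $t_P\le\infty$ be the time at which it becomes ready. The paths from $j$ with $t_P<v_j$ weigh less than $\bar d_j/2$. Hence
$$\tfrac12\,\bar d_jv_j\le\sum_{P\text{ starting at }j}w_P\min\{v_j,t_P\}.$$
If $P$ has a client target $j'$, the minimum is at most $\ell(P)+v_{j'}$. If $P\in\mathcal P_i$, then $v_j\le v(P)$, and Lemma 6 bounds the minimum by
$$\ell(P)+\min\{v(P),r_i\}\le\ell(P)+\bar c(P)+z_P.$$
Summing over $j$ and using (2), (3) and Lemma 6, we obtain
$$\tfrac12M_1\le5Z+\tfrac14M_1+(1+5\delta)Z+F/\lambda+\delta M .$$
Thus $M/4\le(7+5\delta)Z+F/\lambda+\delta M$. The lemma follows from $\delta\le1/8$. ∎

**Lemma 8.** $V(\emptyset,\rho)\le Z+(2+208\,\delta)Z+6F/\lambda$.

*Proof.* Call $P\in\mathcal P_i$ *kept* if $r_i\le\bar c(P)+z_P$, and *dropped* otherwise. By Lemma 6, a dropped path has $v(P)\le z_P$.

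Augment $g$ along every cycle and path of the exchange system, except the dropped paths. By (E1) and (E2), the result is a nonnegative partial assignment that respects the capacities in $A$. By (E4), its service cost is at most
$$Z+\sum_{P\text{ dropped}}w_P\,c^-(P).$$
Its load on $i\in B$ is the weight of the kept paths in $\mathcal P_i$. The unserved demand of client $j$ is the weight of the dropped paths starting at $j$, which is at most $\bar d_j$.

We now forward the unserved demand. Process the residual pieces in the reverse of the order in which their values were fixed. Piece $j$ holds its own unserved demand and whatever has been forwarded to it. It splits this amount among its paths that were ready when $v_j$ was fixed, in proportion to their weights. Each part is sent to the target of its path. A client target of such a path received its value before $j$ did, so it is processed after $j$.

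We show by induction that $j$ holds at most $2\bar d_j$. If this is true for the pieces already processed, then each of their paths $P$ carried at most $4w_P$. By (3), the next piece $j$ has received at most $\bar d_j$, as required.

All demand therefore reaches facilities of $B$ with finite radius. Including the kept paths, the load on $i\in B$ is at most $5\sum_{P\in\mathcal P_i}w_P\le5y_iu_i\le u_i/2$.

A forwarding step from $j$ to a client $j'$ covers a distance of at most $\ell(P)\le v_j-v_{j'}$. A step from $j$ to a facility $i$ covers at most $v_j-r_i$. So a unit of client $j$ that finally reaches $i$ satisfies $c_{ij}+r_i\le v_j$. Its service cost and price together are at most $3v_j$. Consequently,
$$V(\emptyset,\rho)\le Z+\Big(2+\frac1\gamma\Big)\sum_{P\text{ kept}}w_P\big(\bar c(P)+z_P\big)+3\sum_{P\text{ dropped}}w_P\,v(P).$$
By (1), (2) and Lemma 6, this is at most
$$Z+(2+16\delta)Z+3F/\lambda+3\delta M.$$
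Lemma 7 gives $3\delta M\le192\,\delta Z+3F/\lambda$, which completes the proof. ∎

For the next three lemmas, suppose that Step 4 returns no cut. Let $X$ be its final set, let $\rho=\rho_K$, and put $F_B=\sum_{i\in B}f_iy_i$.

**Lemma 9.**
$$C_f(X)+V(X,\rho)+H(X)\le\gamma F_B+Z+(1+\delta)e^{-\gamma}\Big((2+208\delta)Z+\frac{6F}{\lambda}\Big)+\frac{3\lambda M}{\gamma^2}.$$

*Proof.* Consider iteration $k$, with current set $X_k$. Write $V=V(X_k,\rho_k)$ and $\Delta_i=\Delta_i(X_k,\rho_k)$. Let $x^0$ attain $V$. Let $x^i$ attain $V-\Delta_i$ in the problem that defines $\Delta_i$.

For $i\in B$ we have $\theta y_i\le1/K$, and so $\sum_{i\in B}\theta y_i\le\gamma^{-2}=\rho_0$. Let $X'$ be the random set obtained by adding $i$ to $X_k$ with probability $\theta y_i$, and by adding nothing with the remaining probability. We bound the expectation of each term of $\Phi_{k+1}(X')$.

*The term $V$.* Let $i\in B\setminus X_k$. The assignment $(1-2\rho_0)x^i+2\rho_0x^0$ puts load at most $(1-\rho_0)u_i$ on $i$, since $x^0(i,\cdot)\le u_i/2$. It respects the other capacities. Hence
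$$V(X_k\cup\{i\},\rho_{k+1})\le V-(1-2\rho_0)\Delta_i .$$

For the facilities already in $X_k$ we use the shrinking of the reserve. The convex combination $x^0+\sum_{i\in X_k}\theta y_i(x^i-x^0)$ puts on each $i\in X_k$ a load of at most
$$(1-\rho_k+\theta y_i\rho_k)\,u_i\le(1-\rho_{k+1})\,u_i.$$
Hence
$$V(X_k,\rho_{k+1})\le V-\sum_{i\in X_k}\theta y_i\Delta_i .$$

The event $X'=X_k$ has probability at least $1-\rho_0$. Also $\sum_{i\in B}y_i\Delta_i\ge V-Z$, since no cut was returned. Therefore
$$\mathbb E\,[V(X',\rho_{k+1})]-Z\le V-Z-\theta(1-2\rho_0)\sum_{i\in B}y_i\Delta_i\le\mu_1(V-Z).$$

*The term $H$.* Let $e$ be a piece with $U_e=U_e(X_k)>0$. Then $\sum_{i\in X_k}\sigma_{ie}<m_e$, and so $\sum_{i\in X_k}y_i\sigma_{ie}\le m_e/\gamma$. Adding $i\notin X_k$ lowers $U_e$ by $\min\{\sigma_{ie},U_e\}\ge\sigma_{ie}U_e/m_e$. By (5), the expected decrease is at least $\theta(\delta-1/\gamma)U_e$. Thus $\mathbb E\,[H(X')]\le\mu_2H(X_k)$.

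*The term $C_f$.* Clearly $\mathbb E\,[C_f(X')]\le C_f(X_k)+\theta F_B$.

Together these bounds give $\mathbb E\,[\Phi_{k+1}(X')]\le\Phi_k(X_k)+\theta F_B$. The set chosen by the algorithm does at least as well. After $K$ iterations,
$$C_f(X)+V(X,\rho)-Z+H(X)\le\gamma F_B+\mu_1^K\big(V(\emptyset,\rho_0)-Z\big)+\mu_2^KH(\emptyset).$$
Finally, $\mu_1^K\le e^{-\gamma+2/\gamma}\le(1+\delta)e^{-\gamma}$, $\mu_2^K\le e^{1-\delta\gamma}\le3/\gamma^2$, and $H(\emptyset)\le\lambda M$. Lemma 8 now gives the claim. ∎

**Lemma 10.** $C(S)\le C_f(A)+C_f(X)+V(X,\rho)+H(X)+\lambda M/\gamma^2$.

*Proof.* Let $W=\sum_ir_i\,\hat x(i,\cdot)$, where the sum is over the facilities processed in Step 5. Then $V(X,\rho)=c(\hat x)+(2+1/\gamma)W$. By Lemma 5, $C_s(S)\le c(\hat x)+2W$. It therefore suffices to prove that
$$C_f(Y)\le W/\gamma+H(X)+\lambda M/\gamma^2. \tag{11}$$

First consider the facilities $k\in Y$ that are full at the end. By (6), $f_k\le\lambda u_kr_k$. Every unit served by $k$ was assigned by $\hat x$ to a processed facility of radius at least $r_k$. These facilities therefore cost at most $\lambda W$ in total.

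Let $Y_0$ be the set of the other facilities in $Y$. The sets $N_k$ with $k\in Y_0$ are pairwise disjoint. Indeed, if two of them met, the later facility would have been opened only after the earlier one was full. By (6),
$$f_k\le\lambda\sum_{e\in N_k}m_e\min\{r_k,v_e\}.$$
Fix $k\in Y_0$ and a piece $e\in N_k$ with $v_e>0$. We distinguish two cases.

**Case 1.** $b_e>\gamma^2r_k$. An assigned piece in $N_k$ has $b_e=R_e/\delta\le\gamma r_k$, so $e$ is residual and $r_k<v_e/\gamma^2$. By disjointness, all pieces in this case contribute at most $\lambda M/\gamma^2$.

**Case 2.** $b_e\le\gamma^2r_k$. Since $k$ was opened, all capacity reserved for $e$ has been used. Its amount is $n_e=\frac{\rho}{2}\,\frac{v_e}{b_e}\sum_{i\in X}\sigma_{ie}$. Hence
$$m_ev_e\le v_eU_e(X)+v_e\sum_{i\in X}\sigma_{ie}=v_eU_e(X)+\frac{2}{\rho}\,b_en_e .$$
Each unit that uses this capacity came from a facility $i$ with $b_e\le\gamma^2r_i$. So the sum of $b_en_e$ over all pieces in this case is at most $\gamma^2W$. Since $\rho\ge1/(4\gamma^2)$, these pieces contribute at most $H(X)+8\lambda\gamma^4W$.

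Adding the three bounds and using $\lambda(1+8\gamma^4)\le1/\gamma$ proves (11). ∎

**Lemma 11.** $C(S)\le(\gamma+8/\gamma)\,F+\big(1+(2+290\,\delta)e^{-\gamma}\big)Z$.

*Proof.* By the definition of $A$, we have $C_f(A)+\gamma F_B\le\gamma F$. Lemmas 9 and 10 give
$$C(S)\le\gamma F+Z+(1+\delta)e^{-\gamma}\Big((2+208\delta)Z+\frac{6F}{\lambda}\Big)+\frac{4\lambda M}{\gamma^2}.$$
Since $\delta\le1/8$ and $\lambda\ge\gamma e^{-\gamma}$, the third term is at most $(2+236\delta)e^{-\gamma}Z+7F/\gamma$. By Lemma 7, the bound $\lambda\le2\gamma e^{-\gamma}$ and (1), the last term is at most
$$\frac{512}{\gamma}e^{-\gamma}Z+\frac{32}{\gamma^2}F\le54\,\delta e^{-\gamma}Z+\frac F\gamma .\qquad ∎$$

**Theorem 2.** *For every rational $\gamma\ge120$, a deterministic algorithm finds a feasible solution $S$ such that*
$$C(S)\le\Big(\gamma+\frac8\gamma\Big)C_f(S^*)+\Big(1+\Big(2+\frac{900\ln\gamma}{\gamma}\Big)e^{-\gamma}\Big)C_s(S^*)$$
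*for every feasible solution $S^*$. Its running time is polynomial in $\gamma$ and in the encoding lengths of the instance and of $\gamma$.*

*Proof.* Let $a=\gamma+8/\gamma$. Since $290\delta\le870\ln\gamma/\gamma$, there is a rational $b$ of polynomial size between the service coefficient of Lemma 11 and that of the theorem.

For a rational $T$, let $Q_T$ be the convex hull of the integral points of $\mathcal K$ that satisfy
$$a\sum_if_iy_i+b\,c(x)\le T. \tag{12}$$
The vertices of $Q_T$ have polynomial size. Given a separation oracle, the ellipsoid method decides in oracle-polynomial time whether such a polytope is empty (Grötschel, Lovász and Schrijver 1988, Theorem 6.4.1).

We answer its queries as follows. If the query point violates (12) or a constraint of $\mathcal K$, return that constraint. Otherwise run the rounding algorithm. If it gives a cut, return the cut. If it gives a solution $S$, stop and declare success. In that case $C(S)\le T$ by Lemma 11.

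Suppose that the run ends without success. Then every answer was valid both for $Q_T$ and for the empty set. The ellipsoid method must therefore report emptiness, and so $Q_T=\emptyset$. Hence the run succeeds for every $T\ge T^*$, where
$$T^*=\min_{S^*}\big(aC_f(S^*)+bC_s(S^*)\big).$$

Let $q$ be a common denominator of $a$ and $b$. Then $T^*$ is a multiple of $1/q$. Binary search over these multiples finds a value $T$ at which the run succeeds, while it fails at $T-1/q$. This implies $T\le T^*$, and the solution found has cost at most $T^*$. ∎

**Corollary 1.** *Let $0<\epsilon\le2e^{-120}$ and $L=\ln(2/\epsilon)$. The CFLP has a deterministic*
$$\Big(L+\frac{453\ln L}{L},\ 1+\epsilon\Big)\text{-approximation algorithm},$$
*whose running time is polynomial in the input size and in $L$.*

*Proof.* Choose a rational $\gamma$ between $L+450\ln L/L$ and $L+451\ln L/L$. Then
$$\Big(2+\frac{900\ln\gamma}{\gamma}\Big)e^{-\gamma}\le2\exp\Big(\frac{450\ln L}{L}-\gamma\Big)\le\epsilon,$$
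and $8/\gamma\le2\ln L/L$. Apply Theorem 2. ∎

The parameter need not be chosen in advance.

**Corollary 2.** *There is a deterministic polynomial time algorithm with the following guarantee. If a feasible solution $S^*$ has $C_f(S^*)>0$ and $\kappa=C_s(S^*)/C_f(S^*)\ge e^{120}$, then the output $S$ satisfies*
$$C(S)\le C(S^*)+\Big(\ln(2\kappa)+O\Big(\frac{\ln\ln\kappa}{\ln\kappa}\Big)\Big)C_f(S^*).$$

*Proof.* Since the data are integers, we can compute an integer $\Lambda\ge120$, polynomial in the input size, that bounds $\ln(2\kappa)$ for every such $S^*$. Apply Theorem 2 for every multiple $\gamma$ of $1/\Lambda$ in $[120,\Lambda]$, and keep the cheapest solution.

One of these values satisfies $\ln(2\kappa)\le\gamma\le\ln(2\kappa)+1/\Lambda$. For this value, $2e^{-\gamma}C_s(S^*)\le C_f(S^*)$. Substituting in Theorem 2 gives the claim. ∎

## 4 Tightness of the bound

We use the following hardness result.

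**Theorem 3** (Jain, Mahdian and Saberi 2002). *Let $a\ge1$ and $b<1+2e^{-a}$ be constants. If the metric UFLP has an $(a,b)$-approximation algorithm, then $NP\subseteq DTIME(n^{O(\log\log n)})$.*

An instance of the UFLP becomes an instance of the CFLP when every capacity is set to the total demand. For $0<\epsilon<2/e$, let $a^*(\epsilon)$ be the infimum of the values $a\ge1$ for which the CFLP has an $(a,1+\epsilon)$-approximation algorithm.

**Corollary 3.** *Unless $NP\subseteq DTIME(n^{O(\log\log n)})$,*
$$\lim_{\epsilon\to0}\big(a^*(\epsilon)-\ln(1/\epsilon)\big)=\ln2 .$$

*Proof.* By Theorem 3, an $(a,1+\epsilon)$-approximation requires $\epsilon\ge2e^{-a}$. Hence $a^*(\epsilon)\ge\ln(2/\epsilon)$. Corollary 1 gives $a^*(\epsilon)\le\ln(2/\epsilon)+o(1)$. ∎

In the terms of Section 1, the pair $(a,b)$ of Theorem 2 has $(b-1)e^a<41$ for every $\gamma\ge120$. This quantity decreases to the lower bound $2$ as $\gamma\to\infty$.

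## 5 Final remarks

Under the complexity assumption of Theorem 3, we have determined the facility factor needed for service factor $1+\epsilon$ in the CFLP, up to an additive term that vanishes with $\epsilon$. We made no attempt to optimize the constants $120$ and $900$.

Several questions remain. The first is whether the CFLP has a $(\gamma,1+2e^{-\gamma})$-approximation for some finite $\gamma$, as the UFLP does. The main loss in our analysis is the term $\delta M$ in Lemma 6. We need $\delta$ to be of order $\ln\gamma/\gamma$, because $H$ decays only at a rate of about $\delta$. Reaching the curve at $\gamma\approx1.463$ would settle the worst-case ratio, and our method gives nothing in that range.

It would also be useful to obtain the same trade-off without the ellipsoid method, for example by a multi-exchange local search. Finally, we do not know whether it holds when the cost of a facility is an arbitrary nondecreasing function of its load.

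## References

[1] H.-C. An, M. Singh and O. Svensson, "LP-based algorithms for capacitated facility location," *SIAM Journal on Computing* 46(1): 272–306, 2017. arXiv:1407.3263.

[2] M. Bansal, N. Garg and N. Gupta, "A 5-approximation for capacitated facility location," in *Proceedings of the 20th Annual European Symposium on Algorithms (ESA)*, 133–144, 2012.

[3] J. Byrka and K. Aardal, "An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem," *SIAM Journal on Computing* 39(6): 2212–2231, 2010.

[4] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan and Z. Wang, "Iterative randomized rounding for k-median in general and Euclidean metrics," arXiv:2610.31229, 2026.

[5] R. D. Carr, L. K. Fleischer, V. J. Leung and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proceedings of the 11th Annual ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 106–115, 2000.

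[6] M. Charikar and S. Guha, "Improved combinatorial algorithms for the facility location and k-median problems," in *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science (FOCS)*, 378–388, 1999.

[7] F. A. Chudak and D. B. Shmoys, "Improved approximation algorithms for the uncapacitated facility location problem," *SIAM Journal on Computing* 33(1): 1–25, 2003.

[8] R. Dabas, "A constant-factor approximation for capacitated facility location with outliers," arXiv:2611.04094, 2026.

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[10] S. Guha and S. Khuller, "Greedy strikes back: improved facility location algorithms," *Journal of Algorithms* 31(1): 228–248, 1999.

[11] M. Hajiaghayi, M. Mahdian and V. Mirrokni, "Metric facility location at the approximation threshold," arXiv:2611.35229, 2026.

[12] C. Harshaw, M. Feldman, J. Ward and A. Karbasi, "Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications," in *Proceedings of the 36th International Conference on Machine Learning (ICML)*, 2019.

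[13] K. Jain, M. Mahdian and A. Saberi, "A new greedy approach for facility location problems," in *Proceedings of the 34th Annual ACM Symposium on Theory of Computing (STOC)*, 731–740, 2002.

[14] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation," *Journal of the ACM* 48(2): 274–296, 2001.

[15] M. R. Korupolu, C. G. Plaxton and R. Rajaraman, "Analysis of a local search heuristic for facility location problems," in *Proceedings of the 9th Annual ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 1–10, 1998.

[16] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," in *Proceedings of the 24th Annual ACM Symposium on Theory of Computing (STOC)*, 771–782, 1992.

[17] M. Mahdian, Y. Ye and J. Zhang, "Approximation algorithms for metric facility location problems," *SIAM Journal on Computing* 36(2): 411–432, 2006.

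[18] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM Journal on Computing* 32(3): 816–832, 2003.

[19] G. L. Nemhauser and L. A. Wolsey, "Maximizing submodular set functions: formulations and analysis of algorithms," *Annals of Discrete Mathematics* 11: 279–301, 1981.

[20] OpenAI, "The approximation threshold for metric k-median," preprint, github.com/openai/math, 2026.

[21] M. Pál, É. Tardos and T. Wexler, "Facility location with nonuniform hard capacities," in *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science (FOCS)*, 329–338, 2001.

[22] J. Zhang, B. Chen and Y. Ye, "A multi-exchange local search algorithm for the capacitated facility location problem," in *Proceedings of the 10th Conference on Integer Programming and Combinatorial Optimization (IPCO)*, 2004. Journal version in *Mathematics of Operations Research* 30(2): 389–403, 2005.
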